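# Minimum Complexity Pursuit with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that takes about $\kappa m$ bits to describe at resolution $2^{-m}$ can be recovered from slightly more than $\kappa$ random linear measurements, by searching for the simplest signal that agrees with them. This guarantee concerns one signal at a time. A matrix that serves all such signals needs more than $2\kappa$ rows. Is the factor of two the price of a worst-case guarantee, or only the price of choosing the measurements in advance? We show that it is the latter. For every integer $\kappa$, the number of adaptive measurements needed to identify all signals of Kolmogorov information dimension at most $\kappa$ is exactly $\kappa+1$. At finite resolution, minimum complexity pursuit needs exactly $\kappa+2$ when $\kappa\ge6$, and it needs $\kappa+\Theta(\sqrt\kappa)$ if feedback is used only once. As a consequence, $k+1$ adaptive linear measurements determine every point of a bounded set of packing dimension $k$, in place of the $2k+1$ of Mañé's embedding theorem.

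## I. Introduction

Compressed sensing recovers a structured signal from fewer linear measurements than its length $n$. Jalali and Maleki [1] proposed to measure structure by the Kolmogorov complexity of the quantized signal. Their decoder, minimum complexity pursuit (MCP), returns the simplest solution of the measurement equations. For signals that need $\kappa$ bits of description per bit of resolution, three kinds of guarantee are known.

i. *One signal at a time.* A signal fixed before the matrix is drawn is recovered from $O(\kappa\log n)$ Gaussian measurements [1]. This was reduced to $O(\kappa)$ in [2], and to slightly more than $\kappa$ by the analysis in [3].

ii. *Almost every signal.* For a probability measure on a set of dimension $\kappa$, any number of generic measurements above $\kappa$ determines the signal outside a null set [4]–[6].

iii. *Every signal.* Any number of generic measurements above $2\kappa$ determines all the signals at once [3], [7], [8].

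We ask whether the third guarantee can be had at the cost of the first, if each measurement may depend on the earlier answers.

There are two obstacles. After a measurement, the remaining candidates form a slice of the set of simple signals. A typical slice has lost one dimension, but we must handle the largest slice. Since every computable configuration of the right size consists of simple points, this is an extremal problem in incidence geometry. In addition, two signals in one slice may be simple at different resolutions, so a union bound over pairs need not separate them.

We handle the first obstacle with the Furstenberg set estimate of Ren and Wang [9], and the second by following complexity across resolutions. For integer $\kappa$, we find that with feedback $\kappa+1$ measurements identify every signal, and fewer do not.

Sections II and III set up notation. Section IV states the results, Section V gives examples, and Section VI discusses earlier work. Sections VII–X contain the proofs.

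## II. Definitions

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, $B(p,\rho)$ is a closed ball, and $\mathcal B=B(0,1)$. The *dyadic* numbers are $1,\frac12,\frac14,\dots$. A *Gaussian* vector has law $\mathcal N(0,I_n)$. A *signal* is a point $x\in[0,1]^n$, and $[x]_m=2^{-m}\lfloor2^mx\rfloor$ coordinatewise.

**Definition 1.** A *scheme* with $d$ measurements observes $y_i=\langle a_i,x_o\rangle$ for $i=1,\dots,d$, where the row $a_i\in\mathbb R^n$ is a deterministic function of $y_1,\dots,y_{i-1}$. Consecutive rows form a *batch* if they depend only on the answers that precede the first of them. A scheme consisting of one batch is *fixed*. Two signals are *confused* if they produce the same answers.

If a scheme generates the matrix $A$ on $x_o$, and $Ax=Ax_o$, then by induction it generates $A$ on $x$, and the two signals are confused.

For $s>0$, put
$$\phi(s)=\min\Big\{1,\frac{1+s}2\Big\},\qquad T(s)=s+\phi(s),$$
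and let $T^j$ be the $j$-th iterate of $T$.

A coordinate of a uniform unit vector in $\mathbb R^n$ lies in $[-t,t]$ with probability at most $\sqrt n\,t$. Hence, if $a$ is Gaussian and $\|p-p'\|\ge\tau$, then
$$\Pr\big(\text{a hyperplane normal to }a\text{ meets both }B(p,\delta)\text{ and }B(p',\delta)\big)\le\frac{2\sqrt n\,\delta}{\tau}.\tag{1}$$

## III. Kolmogorov complexity

Let $K_m(x)$ be the prefix Kolmogorov complexity of $[x]_m$, written $K^{[\cdot]_m}(x)$ in [1]. The *Kolmogorov information dimension* of $x$ is
$$\operatorname{Dim}(x)=\limsup_{m\to\infty}\frac{K_m(x)}m.$$
We write $K_m^\omega$ and $\operatorname{Dim}^\omega$ when programs may consult an oracle $\omega$, that is, an infinite binary sequence. Any countable family of finite lists of rational vectors can be stored in an oracle.

We use three standard facts. The constants in the last two may depend on $n$.

- **(K1)** Fewer than $2^{k+1}$ vectors $[x]_m$ have $K_m^\omega(x)\le k$.
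- **(K2)** $K_m^\omega(x)\le nm+O(\log m)$, and $K_t^\omega(x)\le K_m^\omega(x)+O(\log m)$ for $t\le m$.
- **(K3)** If a rational vector within $O(2^{-m})$ of $x$ has a $k$-bit description given $\omega$, then $K_m^\omega(x)\le k+O(\log(m+2))$.

## IV. Our contribution

Let a scheme generate $A$ and $y=Ax_o$. At resolution $m$, MCP returns any
$$\hat x_o\in\arg\min\{K_m(x):\ x\in[0,1]^n,\ Ax=y\}.$$

**Theorem 1.** *Let $\kappa\ge0$ and $d>\kappa+\frac74$. There are $c>0$ and $m_0$, depending only on $\kappa$ and $d$, with the following property. For all $m\ge m_0$ and $n\le2^{cm}$, some scheme with $d$ measurements guarantees*
$$\|x_o-\hat x_o\|\le2^{-cm}\quad\text{for every signal with }K_m(x_o)\le\kappa m.$$

This covers the high-dimensional regime of [1]: with $m=\lceil c^{-1}\log n\rceil$, the error is at most $1/n$ for large $n$.

If the signal is simple at all fine resolutions, one measurement can be saved.

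**Theorem 2.** *For all $n$ and $d$, there is a scheme with $d$ measurements that confuses no two distinct signals with $\operatorname{Dim}<d-\frac34$. The same holds for $\operatorname{Dim}^\omega$, for every oracle $\omega$.*

Each such signal is therefore the unique minimizer of $\operatorname{Dim}$ among the solutions of its measurement equations.

Most of the gain is available from a single round of feedback.

**Theorem 3.** *If $d_1(d_2+1)>\kappa(d_2+2)$, the conclusion of Theorem 1 holds for a scheme with two batches, of sizes $d_1$ and $d_2$. In particular, for $\kappa>0$, two batches of total size at most $\kappa+2\sqrt\kappa+1$ suffice.*

For the converses, say that a scheme *fails at level* $\kappa$ if, for every large $m$, it confuses two signals at distance at least $c>0$ that both have $K_m\le\kappa m+O(\log(mn))$. Here $c$, the threshold for $m$ and the implied constant depend only on $d$ and $\kappa$.

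**Theorem 4.** *Consider schemes with $d$ measurements, where $1\le d<n$.*

*(a) Every scheme fails at level $d-\frac12$, and every fixed scheme fails at level $d/2$. In both cases one pair of signals works for all $m$.*

*(b) If $d\ge7$, every scheme fails at level $d-1$.*

*(c) If $d\le\kappa+\sqrt\kappa-\frac32$, every scheme with two batches fails at level $\kappa$.*

To combine these bounds, we name the two tasks. *Identification* means that no two distinct signals with $\operatorname{Dim}\le\kappa$ are confused. *Uniform recovery* means that, for some $\epsilon>0$, the worst error of MCP over $\{K_m\le(\kappa+\epsilon)m\}$ tends to zero as $m\to\infty$, with a scheme that may depend on $m$.

**Corollary 1.** *Let $\kappa\ge1$ be an integer and $n>2\kappa$. The least numbers of measurements are as follows.*

| | Identification | Uniform recovery |
|---|---|---|
| Fixed schemes | $2\kappa+1$ | $2\kappa+1$ |
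| All schemes | $\kappa+1$ | $\kappa+2$ (for $\kappa\ge6$) |

*For uniform recovery with two batches, the least number is $\kappa+\Theta(\sqrt\kappa)$.*

*Proof.* Theorem 4 gives the lower bounds. Theorems 1–3 give the upper bounds, with $d_2=0$ for fixed schemes, except for identification by a fixed scheme.

That entry is classical: almost every $d\times n$ matrix is injective on a given bounded set of upper box dimension below $d/2$ [7], [8]. By (K1), the set $\{\operatorname{Dim}\le\kappa\}$ lies in a countable increasing union of sets of upper box dimension at most $\kappa+\frac14$. ∎

## V. Applications

Our schemes are not computable. This is unavoidable in Theorem 2, since a computable matrix with $d<n$ has a nonzero computable kernel vector. The following examples therefore concern the number of measurements only.

### A. Unknown parametric models

Let $x_o=F(\vartheta)$, where $\vartheta\in[0,1]^k$ and $F$ is a computable Lipschitz map. Then $\operatorname{Dim}(x_o)\le k$ by (K3). This covers $k$-sparse vectors in computable dictionaries, sampled piecewise polynomials with $k$ coefficients, and outputs of ReLU networks with $k$ inputs and rational weights. By Theorem 2, one scheme with $k+1$ measurements identifies all these signals, without being told $F$ and with no exceptional values of $\vartheta$.

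### B. Compression codes

The proofs of Theorems 1 and 3 use complexity only through (K1). They apply to any class of signals that has a code with $2^{\kappa m}$ codewords in $[0,1]^n$ and $\ell_\infty$ distortion $2^{-m}$. The decoder returns any member of the class that fits the answers. Thus $\lfloor\kappa+\frac74\rfloor+1$ measurements give a uniform guarantee for large $m$, where the fixed matrices of [3] use more than $2\kappa$.

### C. Fractal sets

For every $\mathcal X\subset[0,1]^n$ there is an oracle $\omega$ such that $\sup_{x\in\mathcal X}\operatorname{Dim}^\omega(x)$ equals the packing dimension of $\mathcal X$ [10]. After rescaling, Theorem 2 gives the following.

**Corollary 2.** *If a bounded set in $\mathbb R^n$ has packing dimension less than $k+\frac14$, with $k$ an integer, then $k+1$ adaptive linear measurements determine each of its points.*

The sphere $S^k$ shows that $k$ measurements do not suffice, since $k$ zero answers leave an antipodal pair.

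The corollary is false for Hausdorff dimension. Take a comeagre subset of the open cube with Hausdorff dimension zero. By the Kuratowski–Ulam theorem, each answer can be chosen to keep this set comeagre in the remaining nonempty slice of the cube. So $n$ measurements are needed.

## VI. Related work

Decoding by least Kolmogorov complexity was studied for binary linear systems in [11], and for real signals in [1], [2]. The closest uniform guarantees are the embedding theorems [7], [8] and their quantitative form for compression codes [3]. All need twice the dimension. The results in [4]–[6] remove this factor by giving up a null set of signals. Corollary 2 removes it and keeps every signal.

For algebraic sets the benefit of feedback is elementary: $k$ generic measurements leave finitely many points of a $k$-dimensional variety, and one more separates them. For worst-case recovery over $\ell_p$ balls, adaptivity improves the error by at most a constant factor [12]. Its role in randomized and noisy sparse recovery is studied in [13], [14], and for continuous nonlinear measurements in [15]. We know of no earlier treatment of adaptive linear measurements for all signals of low complexity, or for arbitrary sets of a given dimension.

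The one deep result we use is the theorem of Ren and Wang [9], which builds on work of Orponen and Shmerkin [16]. Bounds on the Hausdorff dimension of sets with large slices in many directions are known; see Bright and Dhar [17]. Lemma 1 is a quantitative relative of these bounds, with polynomial dependence on $n$. As Section V-C shows, Hausdorff dimension bounds alone cannot give identification.

We also borrow several techniques:

- The energy estimate in Lemma 1 follows Kaufman [18].
- The use of oracles follows [10], [19].
- Counting affinely independent tuples, as in Theorem 3, is familiar from Furstenberg problems for flats [20].
- The splitting of digits in Theorem 4(a) is the idea of Kan's example in [8].
- Lemma 5 adapts the lattice example for Furstenberg sets in Wolff's survey [21].

## VII. Proof of Theorem 1

Constants in this section do not depend on $n$. We first state the incidence estimate.

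**Proposition 1** (Ren and Wang). *For $s\in(0,1]$ and $\epsilon>0$ there is $\eta_0>0$ such that the following holds for all small dyadic $\delta$. Let $\Theta\subset\delta\mathbb Z\cap[0,1)$ satisfy $|\Theta|\ge\delta^{\eta_0-1}$. For $\theta\in\Theta$, let $c_\theta\in[0,1)$, and let $\mathcal S_\theta$ consist of between $M$ and $2M$ dyadic $\delta$-squares in $[-1,1)^2$ that meet the line $\{(u,v):\theta u+v=c_\theta\}$. Suppose each disc of radius $\rho\in[\delta,1]$ meets at most $\delta^{-\eta_0}\rho^s|\mathcal S_\theta|$ squares of $\mathcal S_\theta$. Then*
$$\Big|\bigcup_{\theta\in\Theta}\mathcal S_\theta\Big|\ge M\delta^{-\phi(s)+\epsilon}.$$

This is [9, Theorem 4.1] with $t=1$. The squares of that theorem are those containing the points $(\theta,c_\theta)$, and its tubes are the duals of our squares.

The next lemma says that, in most directions, every slice of a finite set is a small fraction of that set, apart from a few clusters.

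**Lemma 1** (Slicing). *For $s\in(0,1]$ and $\epsilon>0$ there is $\eta>0$ such that the following holds for all small dyadic $\delta$. Let $n\le\delta^{-\eta}$, and let $\mathcal P\subset\mathcal B$ be finite and nonempty, with $1+\ln|\mathcal P|\le\delta^{-\eta}$. With probability at least $1-\delta^\eta$, a Gaussian vector $a$ has this property.*

*For every hyperplane $H$ normal to $a$, the points of $\mathcal P$ within $\delta$ of $H$ are covered, with at most $\delta^{\phi(s)-\epsilon}|\mathcal P|$ exceptions, by balls $B(p_i,\rho_i)$ with $p_i\in\mathcal P$, dyadic $\rho_i\ge\delta$, and $\sum_i\rho_i^s\le\delta^\eta$.*

*Proof.* Take $\eta_0$ from Proposition 1 for $(s,\epsilon/2)$, and set
$$\zeta=\eta_0/5,\qquad\eta=\zeta/2,\qquad L=\log(1/\delta)+2,\qquad F=\delta^{\phi(s)-\epsilon}|\mathcal P|.$$
The letter $C$ denotes absolute constants. Call $a$ *bad* if some $\mathcal Y\subset\mathcal P$ with $|\mathcal Y|>F$ lies within $\delta$ of a hyperplane normal to $a$ and satisfies
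$$|\mathcal Y\cap B(p,\rho)|\le\delta^{-\zeta}\rho^s|\mathcal Y|\quad\text{for all }p\in\mathcal Y\text{ and dyadic }\rho\ge\delta.\tag{2}$$

*Step 1: a greedy cover.* Suppose $a$ is not bad. Start with the points within $\delta$ of $H$. While more than $F$ remain, some ball violates (2) for the remaining set; record it and delete its points. The fractions deleted in successive steps sum to at most $1+\ln|\mathcal P|$. Hence
$$\sum_i\rho_i^s\le\delta^\zeta(1+\ln|\mathcal P|)\le\delta^\eta.$$
It therefore suffices to show that $\Pr(a\text{ is bad})\le\delta^\zeta$. Suppose otherwise.

*Step 2: a second direction.* Call a pair $(a,b)$ *rich* if some $\mathcal Y'\subset\mathcal P$ with $|\mathcal Y'|\ge F/2$ lies within $\delta$ of a hyperplane normal to $a$ and satisfies
$$|\{p'\in\mathcal Y':|\langle b,p-p'\rangle|\le\rho\}|\le\delta^{-2\zeta}\rho^s|\mathcal Y'|\quad\text{for all }p\in\mathcal Y',\ \rho\ge\delta.\tag{3}$$

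Fix a bad $a$ with its set $\mathcal Y$, and let $b$ be Gaussian. For $p\in\mathcal Y$ and dyadic $\rho\ge\delta$, let $N_\rho(p)$ count the $p'\in\mathcal Y$ with $|\langle b,p-p'\rangle|\le\rho$. Summing (2) over dyadic shells and using $s\le1$ gives
$$\mathbb E N_\rho(p)\le\sum_{p'\in\mathcal Y}\min\Big\{1,\frac{\rho}{\|p-p'\|}\Big\}\le2L\delta^{-\zeta}\rho^s|\mathcal Y|.$$
So $Z(p)=\sum_\rho N_\rho(p)/(\rho^s|\mathcal Y|)$ has mean at most $2L^2\delta^{-\zeta}$.

Apply Markov's inequality twice. With probability at least $\frac12$, at least half the points of $\mathcal Y$ have $Z(p)\le8L^2\delta^{-\zeta}$. For small $\delta$, these points form a set satisfying (3). Thus two independent Gaussian vectors form a rich pair with probability at least $\delta^\zeta/2$.

*Step 3: projection to the plane.* Let $g,h$ be independent Gaussian vectors. For each $\theta\in\delta\mathbb Z\cap[0,1)$, the vectors
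$$a_\theta=\frac{g+\theta h}{\sqrt{1+\theta^2}},\qquad b_\theta=\frac{h-\theta g}{\sqrt{1+\theta^2}}$$
are independent and Gaussian. Put $R=\delta^{-2\zeta}$. We have $\|g\|,\|h\|\le R/8$ except with probability at most $128n/R^2\le128\delta^{3\zeta}$. By averaging, we can fix $g,h$ obeying these bounds such that $(a_\theta,b_\theta)$ is rich for at least $\delta^{\zeta-1}/4$ values of $\theta$.

Define
$$\pi(p)=\Big(\frac{\langle h,p\rangle}R,\ \frac12+\frac{\langle g,p\rangle}R\Big).$$
For each rich $\theta$, let $\nu_\theta$ be the image under $\pi$ of the uniform distribution on its set $\mathcal Y'$.

On the support of $\nu_\theta$, the function $\theta u+v$ takes values in $[\frac14,\frac34]$ and stays within $\delta$ of a constant $c$. Each dyadic $\delta$-square of positive mass therefore meets one of the three lines on which $\theta u+v$ equals $c-\delta$, $c$ or $c+\delta$.

Also $|\langle b_\theta,p-p'\rangle|\le R\|\pi(p)-\pi(p')\|$. So (3) gives
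$$\nu_\theta(\text{any disc of radius }\rho)\le2\delta^{-4\zeta}\rho^s\qquad(\rho\ge\delta).\tag{4}$$

*Step 4: counting.* Only $O(1/\delta)$ squares have positive $\nu_\theta$-mass, so those of mass below $\delta^2$ carry mass $O(\delta)$ in total. By pigeonholing, there are a dyadic $\lambda\ge\delta^2$ and a family $\mathcal S_\theta$ of squares, all meeting the same one of the three lines, such that
$$\lambda\le\nu_\theta(S)<2\lambda\quad(S\in\mathcal S_\theta),\qquad\lambda|\mathcal S_\theta|\ge\frac1{CL}.$$
Pigeonholing in $\theta$, we keep at least $\delta^{\zeta-1}/(CL^2)$ values that have the same $\lambda$ and satisfy $M\le|\mathcal S_\theta|\le2M$ for the same $M$.

By (4), the number of squares of $\mathcal S_\theta$ meeting a disc of radius $\rho\ge\delta$ is at most
$$C\delta^{-4\zeta}\rho^s/\lambda\le CL\delta^{-4\zeta}\rho^s|\mathcal S_\theta|.$$
Proposition 1 now gives at least $M\delta^{-\phi(s)+\epsilon/2}$ distinct squares. Each contains the images of at least $\lambda F/2$ points of $\mathcal P$. Hence
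$$|\mathcal P|\ge\tfrac12\lambda MF\delta^{-\phi(s)+\epsilon/2}\ge\frac{\delta^{-\epsilon/2}}{CL}|\mathcal P|,$$
which is false for small $\delta$. ∎

Given $m$, call a set *$(\alpha,c)$-thin* if it is covered by finitely many balls with centres in $\mathcal B$ and dyadic radii $\rho_i\ge2^{-m}$, such that $\sum_i\rho_i^\alpha\le2^{-cm}$.

**Lemma 2.** *Let $\alpha,\beta,c>0$ with $\alpha<T(\beta)$. There is $c'>0$ such that the following holds for large $m$ and $n\le2^{c'm}$. For each $(\alpha,c)$-thin set $\mathcal E$ there is $a\ne0$ such that $\mathcal E\cap H$ is $(\beta,c')$-thin for every hyperplane $H$ normal to $a$.*

*Proof.* Let $\mathcal P_\delta$ be the set of centres of the covering balls of radius $\delta$. Then $|\mathcal P_\delta|\le\delta^{-\alpha}$, and only radii $\delta\le\delta_1=2^{-cm/\alpha}$ occur.

Apply Lemma 1 to each nonempty $\mathcal P_\delta$, with $s=\min\{\beta,1\}$ and $\epsilon=(T(\beta)-\alpha)/2$. Its hypotheses hold if $m$ is large and $n\le\delta_1^{-\eta}$. Since $\sum_{\delta\le\delta_1}\delta^\eta<1$, one $a$ works for all $\delta$.

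The slice $\mathcal E\cap H$ is covered by the original balls about the exceptional centres, together with the doubled balls $B(p_i,2\rho_i)$. The $\beta$-th powers of these radii sum to at most
$$\sum_{\delta\le\delta_1}\big(\delta^{\beta+\phi(\beta)-\epsilon-\alpha}+2^\beta\delta^\eta\big)=O\big(\delta_1^{\min\{\epsilon,\eta\}}\big).\qquad∎$$

*Proof of Theorem 1.* Let $\mathcal E=\{x/n:K_m(x)\le\kappa m\}$. By (K1), it is covered by fewer than $2^{\kappa m+1}$ balls of radius $2^{-m}$ with centres in $\mathcal B$. Both $x_o/n$ and $\hat x_o/n$ lie in $\mathcal E$. It suffices to choose the rows so that the part of $\mathcal E$ consistent with the answers always has small diameter. Throughout, $m$ is large and $\log n$ is at most a small enough multiple of $m$.

*The first $d-2$ measurements.* Put $j=d-2\ge0$. Since $T(\frac12)=\frac54$ and $T(s)=s+1$ for $s\ge1$, we have
$$\kappa<j+\tfrac14\le T^j(\tfrac12).$$
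By continuity there are positive $\alpha_0,\dots,\alpha_j$ with $\alpha_0>\kappa$, $\alpha_{i-1}<T(\alpha_i)$ and $\beta:=\alpha_j<\frac12$. The set $\mathcal E$ is $(\alpha_0,(\alpha_0-\kappa)/2)$-thin. Choose each row by applying Lemma 2 to the current slice. Whatever the answers, the slice after $j$ steps is $(\beta,c_1)$-thin, with $c_1>0$ depending only on $\kappa$ and $d$.

*Measurement $d-1$.* Let $\gamma=(1-2\beta)/3$ and $\delta_1=2^{-c_1m/\beta}$. Consider pairs of covering balls with a common radius $\delta$ and centres at least $\delta^\gamma$ apart. By (1), the probability that some hyperplane normal to a Gaussian $a$ meets both balls of such a pair is at most
$$\sum_{\delta\le\delta_1}2\sqrt n\,\delta^{-2\beta+1-\gamma}=O(\sqrt n\,\delta_1^{2\gamma})<1.$$
Choose $a$ for which this does not happen. Each slice is then covered by at most $m+1$ balls of radius $\rho=2\delta_1^\gamma$, one for each value of $\delta$.

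*Measurement $d$.* Apply (1) to these balls with $\tau=\sqrt\rho$. Since $2(m+1)^2\sqrt{n\rho}<1$, some row leaves only slices of diameter at most $\sqrt\rho+2\rho$. Therefore
$$\|x_o-\hat x_o\|\le n(\sqrt\rho+2\rho)\le2^{-cm}$$
for a small enough $c>0$. ∎

## VIII. Proof of Theorem 2

Here $n$ is fixed and constants may depend on it. Given an infinite set $\mathcal R\subset\mathbb N$, we write $f(t)\succeq g(t)$ if $f(t)\ge g(t)-o(r)$ uniformly in $0\le t\le r$, as $r\to\infty$ in $\mathcal R$.

We record what is learned from each answer in an oracle. The first lemma bounds from below the resulting loss of complexity.

**Lemma 3.** *For every oracle $\omega$ there is $a\ne0$ such that each hyperplane $H$ normal to $a$ has an oracle $\omega'$ with the following property. For all signals $x\in H$, all $s>0$ and all infinite $\mathcal R$,*
$$K_t^{\omega'}(x)\succeq st\quad\Longrightarrow\quad K_t^\omega(x)\succeq K_t^{\omega'}(x)+\phi(s)t.$$

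*Proof.* For integers $t$ and $0\le k\le2nt$, let $\mathcal P_{t,k}=\{[x]_t/n:K_t^\omega(x)\le k\}$. Apply Lemma 1 to the nonempty sets among these, with $\delta=2^{-t}$, for every rational $s\in(0,1]$ and $\epsilon>0$. For fixed $(s,\epsilon)$, the failure probabilities $(2nt+1)2^{-\eta t}$ are summable. By Borel–Cantelli, almost every $a$ works for each $(s,\epsilon)$, all large $t$ and all $k$. Fix such an $a$.

Given $H$, let $\omega'$ list the exceptional points and the balls that Lemma 1 supplies for the hyperplane $H/n$, indexed by $(s,\epsilon,t,k)$.

Let $x\in H$, let $t$ be large, and take $k=K_t^\omega(x)$. If $[x]_t/n$ is exceptional, we can give its position in the list. By (K1) and (K3),
$$K_t^{\omega'}(x)\le K_t^\omega(x)-(\phi(s)-\epsilon)t+O(\log t).\tag{5}$$
Otherwise it lies in a listed ball of radius $2^{-j}$ with $j\le t$. There are at most $2^{sj-\eta t}$ balls of this radius, so
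$$K_j^{\omega'}(x)\le sj-\eta t+O(\log t).\tag{6}$$

Now assume $K_t^{\omega'}(x)\succeq st$. Since $\phi$ is continuous and is constant on $[1,\infty)$, it suffices to treat rational $s\le1$. For large $r\in\mathcal R$ and $\epsilon r\le t\le r$, the assumption rules out (6), so (5) holds. For $t<\epsilon r$, (K2) gives
$$K_t^{\omega'}(x)+\phi(s)t\le(n+1)\epsilon r+O(\log r).$$
Since $\epsilon$ is arbitrary, the conclusion follows. ∎

**Lemma 4.** *For every oracle $\omega$ there is a vector $a$ such that any distinct signals with $\langle a,x\rangle=\langle a,x'\rangle$ satisfy*
$$K_t^\omega(x)+K_t^\omega(x')\ge t-4\log t\quad\text{for all large }t.$$

*Proof.* By (K1), there are $O(2^t/t^3)$ pairs $([x]_t,[x']_t)$ of total complexity below $t-4\log t$. Keep the pairs at distance at least $1/t$, and surround each point by a ball of radius $\sqrt n\,2^{-t}$. By (1), the probability that a hyperplane normal to a Gaussian $a$ meets both balls of some pair is $O(t^{-2})$. Apply Borel–Cantelli, noting that the quantizations of two distinct signals are eventually more than $1/t$ apart. ∎

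*Proof of Theorem 2.* Put $J=d-1$ and $\omega_0=\omega$. For $i=1,\dots,J$, choose $a_i$ by applying Lemma 3 to $\omega_{i-1}$, and let $\omega_i$ be the oracle of the hyperplane $\langle a_i,\cdot\rangle=y_i$. Choose $a_d$ by applying Lemma 4 to $\omega_J$.

Suppose $x\ne x'$ are confused. They generate the same oracles. Write $f(t)=K_t^{\omega_J}(x)$ and $f'(t)=K_t^{\omega_J}(x')$. By Lemma 4,
$$f(t)+f'(t)\ge t-o(t).\tag{7}$$

Label the signals so that $\lambda:=\liminf f'(t)/t\le\liminf f(t)/t$, and choose $\mathcal R$ along which $f'(r)/r\to\lambda$. We claim that, for some $\sigma\in(0,\frac12]$,
$$f(t)\succeq\sigma t\qquad\text{and}\qquad f(r)\ge(1-\sigma)r-o(r)\quad(r\in\mathcal R).\tag{8}$$
There are three cases.

- If $\lambda\ge\frac12$, take $\sigma=\frac12$.
- If $0<\lambda<\frac12$, take $\sigma=\lambda$. The second inequality follows from (7).
- If $\lambda=0$, then (K2) gives $f'(t)=o(r)$ uniformly in $t\le r$. So (7) gives $f(t)\succeq t$, and $\sigma=\frac12$ works.

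Now apply Lemma 3 backwards through the measurements. By induction on $i=0,\dots,J$,
$$K_t^{\omega_{J-i}}(x)\succeq f(t)+(T^i(\sigma)-\sigma)t\succeq T^i(\sigma)t.$$
The last inequality at each stage is the hypothesis needed for the next stage. Taking $i=J$ and $t=r$, and using (8), we obtain
$$\operatorname{Dim}^\omega(x)\ge1-2\sigma+T^J(\sigma).\tag{9}$$

Finally, $T^J(\sigma)\ge J-\frac34+2\sigma$ for $\sigma\in(0,\frac12]$. This is immediate for $J=0$. For $J=1,2$ it follows from
$$T(\sigma)=\frac{1+3\sigma}2,\qquad T^2(\sigma)=\min\Big\{\frac{3+3\sigma}2,\frac{5+9\sigma}4\Big\}.$$
Each further iteration adds 1, because $T^2(\sigma)>1$. Hence (9) gives $\operatorname{Dim}^\omega(x)\ge d-\frac34$. ∎

## IX. Proof of Theorem 3

Let $j=d_2+1$, and fix $\gamma>0$ with $(1-\gamma)d_1j>\kappa(j+1)$. Put
$$\delta=2^{-m},\qquad\tau=\delta^\gamma,\qquad w=4\sqrt{d_1n}\,\delta,\qquad\mathcal P=\{[x]_m/n:K_m(x)\le\kappa m\}.$$
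Call $(p_0,\dots,p_j)\in\mathcal P^{j+1}$ *spread* if each $p_i$ with $i\ge1$ is farther than $\tau$ from the affine hull of its predecessors.

For a spread tuple and a Gaussian $a$, the variable $\langle a,p_i-p_0\rangle$ is conditionally Gaussian given the earlier ones, with standard deviation above $\tau$. Let $A_1$ have $d_1$ independent Gaussian rows. The probability that some spread tuple has $\|A_1(p_i-p_0)\|_\infty\le w$ for all $i$ is at most
$$2^{(\kappa m+1)(j+1)}(w/\tau)^{d_1j}.$$
This is below $\frac12$ if $m$ is large and $n\le2^{cm}$ with $c$ small. With probability at least $\frac34$, all rows have norm at most $2\sqrt{d_1n}$. As the first batch, fix a matrix that has no such tuple and obeys this norm bound.

Consider the signals with $K_m\le\kappa m$ that fit the first answers. Their points in $\mathcal P$ satisfy $\|A_1(p-p')\|_\infty\le w$, so they contain no spread tuple. Greedy selection then gives an affine subspace $V$ of dimension at most $d_2$ that is within $\tau$ of all of them.

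As the second batch, measure along an orthonormal basis of the directions of $V$. Then $x_o/n$ and $\hat x_o/n$ have the same projection on $V$, and both are within $\tau+\delta$ of it. So $\|x_o-\hat x_o\|\le2n(\tau+\delta)\le2^{-cm}$, after decreasing $c$.

For the last assertion, take $d_1=\lfloor\kappa+\sqrt\kappa\rfloor+1$ and $d_2=\lceil\sqrt\kappa\rceil-1$. ∎

## X. Proof of Theorem 4

We use signals $o+w$, where $o=(\frac12,\dots,\frac12)$ and $w$ is supported on the first $d+1$ coordinates. Describing the other coordinates costs $O(\log n)$ bits.

Every $l$-dimensional subspace of a coordinate space is the graph, over some $l$ coordinates, of a linear map with coefficients in $[-1,1]$. To see this, take a largest minor of a basis matrix and apply Cramer's rule. All graphs below are chosen in this way.

*Proof of (a).* Suppose the last $l$ rows form a batch. We may always take $l=1$, and for a fixed scheme $l=d$.

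Run the scheme on $o$. Choose an $(l+1)$-dimensional subspace $W\subset\mathbb R^{d+1}$ annihilated by the first $d-l$ rows, and a nonzero $v\in W$ annihilated by the rest. Write $W$ as a graph. After reordering and scaling, the free coordinates of $v$ are $b(1,t_1,\dots,t_l)$, with $b=1/(4d+4)$ and $|t_i|\le1$.

Split $t_i=t_i'+t_i''$ according to its odd and even binary digits. Let $w',w''\in W$ have free coordinates $b(1,t')$ and $-b(0,t'')$. The signals $o+w'$ and $o+w''$ generate the same rows as $o$, and they differ by $v$. So they are confused, and their distance is at least $b$.

At resolution $m$, each is described by $m/2$ bits for each of $l$ free coordinates, and $m$ bits for each of the $d-l$ dependent ones. The total is $(d-l/2)m+O(\log(mn))$. ∎

For (b) and (c), we confuse a signal that is simple because it is close to $o$ with one that is simple for arithmetic reasons.

**Lemma 5.** *Suppose a scheme ends with a batch of $d_1\ge1$ rows followed by a batch of $d_2\ge1$ rows. For each fixed $\xi\in(0,1)$, it fails at level*
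$$\max\Big\{d(1-\xi),\ \ d-d_2+(d_1+d_2)\xi-\frac{d_1(1-\xi)}{d_2+2}\Big\},\tag{10}$$
*with constants depending only on $d$ and $\xi$.*

*Proof.* Put $d_0=d-d_1-d_2$ and $j=d_2+1$. Run the first $d_0$ measurements on $o$. Let $W\subset\mathbb R^{d+1}$ be a subspace of dimension $d_1+j$ annihilated by these rows, and identify it with its free coordinates.

All signals in $o+W$ generate the same next batch. Its kernel in $W$ contains a graph $z=Gu$, where $u\in\mathbb R^j$, $z\in\mathbb R^{d_1}$ and $|G_{il}|\le1$. For an offset $e\in\mathbb R^{d_1}$, the signals given by $\Pi_e=\{z=Gu+e\}$ share their first $d_0+d_1$ answers, and hence their last batch.

*The offset.* Set
$$r=\lfloor\xi m\rfloor,\qquad N=2^{\lfloor(m-r)/(j+1)\rfloor},\qquad Q=2^m/N,\qquad\mu_l=1+N^{-l}\quad(1\le l\le j).$$
If $k=\sum_{l=1}^jb_lN^{l-1}$ in base $N$, then $\mu_lk$ is within $1/N$ of $b_l/N$ modulo 1. Choosing the digits separately, we find for each $i\le d_1$ an integer $k_i\in[0,N^j)$ such that every $\mu_l(QG_{il}+k_i)$ is within $2/N$ of an integer. With $e_i=k_i/Q$, this gives
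$$0\le e_i\le2^{-r},\qquad e_i\in Q^{-1}\mathbb Z,\qquad\mu_l(G_{il}+e_i)\in Q^{-1}\mathbb Z+O(2^{-m}).\tag{11}$$
Fix this $e$. The last batch has $j-1$ rows, so its answers on $\Pi_e$ are constant as $u$ moves in some direction $v$ with $\|v\|_\infty=1$.

*The first signal.* Scale the vector $(v_l/\mu_l)_l$ to sup norm $2^r$ and round it to $p\in\mathbb Z^j$. For a large integer $C=C(d)$, put
$$p_0=C2^r-\sum_{l=1}^jp_l,\qquad D=p_0+\sum_{l=1}^jp_l\mu_l,\qquad u_l=\frac{p_l\mu_l}D.$$
Then $(C-j)2^r\le D\le(C+j)2^r$. So $u$ is within $O(2^{-r})$ of the line $\mathbb Rv$, and
$$\frac1{C+j}\le\|u\|_\infty\le\frac2{C-j}.$$
For large $C$ and $m$, the point of $\Pi_e$ over $u$ gives a signal in the cube. By (11), its coordinates $z_i$ satisfy
$$Dz_i=p_0e_i+\sum_{l=1}^jp_l\mu_l(G_{il}+e_i)\in Q^{-1}\mathbb Z+O(2^{r-m}).$$
Thus $z_i$ is within $O(2^{-m})$ of a multiple of $1/(DQ)$.

Since $\|p\|_\infty=2^r$, describing $p$ takes $d_2r+O(1)$ bits, and $p$ determines $u$ and $D$. Each $z_i$ then takes $r+\log Q+O(1)$ bits. The $d_0$ dependent coordinates of $W$ take $m$ bits each. The complexity is therefore at most
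$$d_0m+d_2r+d_1\Big(r+m-\frac{m-r}{d_2+2}\Big)+O(\log(mn)),$$
which gives the second term of (10).

*The second signal.* Pick $l$ with $|v_l|=1$ and put $u'=u-(u_l/v_l)v$. Then $u'_l=0$ and $u'=O(2^{-r})$. By (11), the point of $\Pi_e$ over $u'$ has at most $d$ nonzero coordinates in $\mathbb R^{d+1}$, each of size $O(2^{-r})$. Its signal has complexity at most $d(m-r)+O(\log(mn))$, which gives the first term of (10).

The two signals are confused because $u-u'$ is parallel to $v$. Their distance is at least $1/(C+j)-O(2^{-r})$. ∎

*Proof of (b).* Every scheme satisfies the hypothesis of Lemma 5 with $d_1=d_2=1$. For $\xi=1/d$, the terms of (10) are $d-1$ and $d-\frac43+\frac7{3d}$. Both are at most $d-1$ when $d\ge7$. ∎

*Proof of (c).* The hypothesis implies $d\le2\kappa$. So part (a) applies if one batch is empty, or if $d\le\kappa$.

Otherwise, apply Lemma 5 with $d_1+d_2=d$ and $\xi=1-\kappa/d$. The first term of (10) is $\kappa$. With $q=d_2+2$, the second is
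$$2d-\kappa+2-q-\frac{(d+2-q)\kappa}{dq}\le2d-\kappa+3-\Big(q+\frac\kappa q\Big)\le2d-\kappa+3-2\sqrt\kappa\le\kappa.\qquad∎$$

## XI. Conclusion

The factor of two in worst-case universal compressed sensing comes from fixing the measurements in advance. With unrestricted feedback, the excess over the dimension $\kappa$ is a small constant. With one round of feedback, the excess for uniform recovery is of order $\sqrt\kappa$.

Our bounds leave a gap of one measurement in some cases. For identification, the least number is $\min\{n,\lfloor\kappa+\frac12\rfloor+1\}$ unless the fractional part of $\kappa$ lies in $[\frac14,\frac12)$, where it may be one larger. For uniform recovery, the gap remains for the integers $1\le\kappa\le5$ and for some non-integer $\kappa$. We have also not determined the constant in the $\sqrt\kappa$ term, which lies between 1 and 2, and the exponent $c$ in Theorem 1 is not explicit.
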